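\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry,mdframed}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{\bf Global Convergence of Iterative Support Shrinking for the
$\ell_{p,q}$-$\ell_r$ Model with Arbitrary Vanishing Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Xue, Feng and Wu proved that their algorithm InISSAPL for the group sparse
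$\ell_{p,q}$-$\ell_r$ model converges to a stationary point if each inner error is
dominated by the length of the step. We remove this requirement. If $1<p<\infty$ and $q$
lies outside the field $\Q(p,r)$, the model has finitely many stationary points for
\emph{every} choice of data. Every bounded run then converges to one of them as soon as
the inner errors tend to zero, however slowly. With suitable vanishing random
perturbations, the limit is almost surely a strict local minimizer. For all exponents,
nonincreasing errors with summable square roots suffice. Examples show that this
summability cannot in general be weakened for any rational $q$, or for $p\in\{1,\infty\}$.
The groups may overlap throughout.

\section{Introduction}

This paper concerns the group sparse minimization problem
\begin{equation}\label{eq:model}
\min_{x\in\R^N}\ \E(x):=\sum_{i=1}^{g}\norm{x_{J_i}}_p^q+F(x),\qquad
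F(x)=\begin{cases}
\frac1{r\alpha}\norm{Ax-y}_r^r,&r<\infty,\\[2pt]
\frac1\alpha\norm{Ax-y}_\infty,&r=\infty,
\end{cases}
\end{equation}
where $p,r\in[1,\infty]$, $q\in(0,1)$, $\alpha>0$, $A\in\R^{M\times N}$ and $y\in\R^M$.
The groups $J_1,\dots,J_g$ are nonempty sets covering $\{1,\dots,N\}$. The first term
favors vectors with few nonzero groups, and $r$ is chosen to match the noise in $y$.

For disjoint groups and $p<\infty$, Xue, Feng and Wu \cite{XFW} proposed the inexact
iterative support shrinking algorithm with proximal linearization (InISSAPL). Each step
approximately minimizes a $\beta$-strongly convex majorant of $\E$ on the current group
support. Their main theorem states that the iterates converge to a stationary point,
provided that the majorant has a subgradient $u^{(l)}$ at $x^{(l+1)}$ with
\begin{equation}\label{eq:old}
\norm{u^{(l)}}_2\le\tfrac\beta2\,\varepsilon\,\norm{x^{(l+1)}-x^{(l)}}_2,
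\qquad 0\le\varepsilon<1 .
\end{equation}
Thus the inner accuracy has to improve as fast as the outer iteration converges. We ask
how much accuracy is really needed.

Earlier work on inexact descent falls into three classes. The first uses relative errors,
as in \cite{ABS}. It includes the support shrinking methods of \cite{LZW,XFW,FITS}; see
also \cite{WLZ} for composite regularizers. Recently, Merino, Riera and Villac\'is
\cite{MRV} used a relative duality gap for a smoothed total variation model and showed that
cluster points are critical. The second class admits absolute errors under summability
assumptions. It goes back to \cite{Roc} in the convex case, and \cite{FGP,SJCZ} treat
Kurdyka--\L ojasiewicz functions. The third class admits errors that are merely small or
vanishing \cite{Ben,BLMP}. Its conclusion is that the iterates approach the stationary
\emph{set}, along which they may keep moving. As for the nature of the limit, Bai, Hu, Wang
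and Yang \cite{BHWY} proved convergence of damped reweighted methods to local minimizers
under a strict saddle property, which holds after a generic linear perturbation.

We show that for \eqref{eq:model} the answer depends on the arithmetic of $q$. Let $e_l$ be
the absolute error in the value of the $l$th subproblem. Let $\Q(p,r)$ be the countable
field generated by the finite exponents among $p,r$. For $p,r\in\{1,2,\infty\}$, the
condition $q\notin\Q(p,r)$ just says that $q$ is irrational. The results are as follows;
(i)--(iii) need no assumption on $A$, $y$ or $\alpha$.

\begin{enumerate}
\item Let $q\notin\Q(p,r)$ and $1<p<\infty$. Then there are finitely many stationary
points, and every bounded run converges to one of them if $e_l\to0$. Under a small constant
tolerance, the run settles near a single stationary point. For $p\in\{1,\infty\}$, the
group norms of a bounded run still converge if $e_l\to0$
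(Proposition~\ref{prop:finite}, Theorem~\ref{thm:main}).
\item For $q\notin\Q(p,r)$ and $1<p<\infty$, vanishing random errors make the limit a
strict local minimizer almost surely. Degenerate saddles are avoided too
(Theorem~\ref{thm:min}).
\item For all exponents, the iterates converge to a stationary point if $e_l$ is
nonincreasing and $\sum_l\sqrt{e_l}<\infty$. This contains the main theorem of \cite{XFW},
and covers the overlapping groups left there for future work
(Theorem~\ref{thm:main}).
\item For every rational $q$ and all large even $r$, there is an instance on which
convergence can fail whenever $\sum_l\sqrt{e_l}=\infty$. The same is true for
$p\in\{1,\infty\}$ and all $q,r$ (Theorem~\ref{thm:sharp}).
\end{enumerate}

The main new ingredient is the finiteness statement in (i). It cannot come from Sard's
theorem, since the data are not generic. We prove it by combining Ax's method of
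derivations \cite{Ax} with a conjugation of the exponent $q$ and the positivity of the
regularizer.

Section~\ref{sec:pre} collects preliminary estimates. Section~\ref{sec:algo} proves
finiteness and states the algorithm, and Section~\ref{sec:conv} proves convergence.
Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:concl} concludes. The
published results we use are stated in the appendix as (A1)--(A4).

\section{Notations and preliminaries}\label{sec:pre}

We write $\norm\cdot$ for the Euclidean norm, $t_i(x)=\norm{x_{J_i}}_p$ and
$t=(t_1,\dots,t_g)$. The group support is $S(x)=\{i:t_i(x)>0\}$, and $X_S$ is the
coordinate subspace $\{x:t_i(x)=0\text{ for }i\notin S\}$. The stationary points and values
form the sets
\[
\Sigma=\{x:0\in\partial\E(x)\},\qquad \V=\E(\Sigma).
\]
The function $\E$ is nonnegative, has compact sublevel sets, and is $q$-H\"older on bounded
sets. In particular $\Sigma\neq\emptyset$. Constants $c,C>0$ may change from line to line.

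Fix $\beta>0$. For $z\in\R^N$ and $S=S(z)$, the majorant of \cite{XFW} is
\[
\E_z(x)=\sum_{i\in S}\big[(1-q)t_i(z)^q+q\,t_i(z)^{q-1}t_i(x)\big]+F(x)
+\tfrac\beta2\norm{x-z}^2\quad(x\in X_S),
\]
extended by $+\infty$ outside $X_S$. It is $\beta$-strongly convex and $\E_z(z)=\E(z)$. We
define the \emph{gap}
\[
\Delta(z)=\E(z)-\min\E_z\in[0,\E(z)].
\]
Put $\psi(\rho)=1-q+q\rho-\rho^q$. We have $\psi(1)=\psi'(1)=0$, and $\psi''$ is positive
and decreasing. So $\psi(\rho)/(\rho-1)^2$ is decreasing, and
$0\le\psi(\rho)\le(\rho-1)^2$ for $\rho\ge0$. Taking $\rho=t_i(x)/t_i(z)$ gives, for
$x\in X_S$,
\begin{equation}\label{eq:major}
0\le\E_z(x)-\E(x)-\tfrac\beta2\norm{x-z}^2
\le\sum_{i\in S}t_i(z)^{q-2}\big(t_i(x)-t_i(z)\big)^2 .
\end{equation}

\begin{lemma}\label{lem:gap}
The gap is lower semicontinuous. The conditions $\Delta(z)=0$,
$0\in\widehat\partial\E(z)$ and $z\in\Sigma$ are equivalent, and they imply
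$\E(z)\le F(0)/q$. In particular, $\Sigma$ is compact.
\end{lemma}

\begin{proof}
Let $z^k\to z$, $S=S(z)$ and $x\in X_S$. Then $S\subseteq S(z^k)$ for large $k$, and
$\E_{z^k}(x)\to\E_z(x)$, since an additional group contributes $(1-q)t_i(z^k)^q\to0$. Hence
$\liminf\Delta(z^k)\ge\E(z)-\E_z(x)$, which proves lower semicontinuity.

Let $\Delta(z)=0$. By \eqref{eq:major}, $\E(z+h)\ge\E(z)-C\norm h^2$ for $h\in X_S$. If
$h\in X_S$ and $h'\perp X_S$ are small, then
\[
\E(z+h+h')\ge\E(z+h)+\norm{h'}_\infty^q-C\norm{h'}\ge\E(z+h),
\]
because $F$ and the terms with $i\in S$ are Lipschitz near $z$. So
$0\in\widehat\partial\E(z)\subseteq\partial\E(z)$.

Conversely, let $z^k\to z$ and $\widehat\partial\E(z^k)\ni v^k\to0$. Since $\E_{z^k}\ge\E$
with equality at $z^k$, we have $v^k\in\partial\E_{z^k}(z^k)$. Thus
$\Delta(z^k)\le\norm{v^k}^2/(2\beta)$, and $\Delta(z)=0$.

Finally, convexity and nonnegativity of $F$ give, for $0<\tau<1$,
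\[
\E_z((1-\tau)z)\le\E(z)-\tau\big(q\E(z)-F(0)\big)+\tfrac\beta2\tau^2\norm z^2 .
\]
So $\Delta(z)>0$ if $q\E(z)>F(0)$.
\end{proof}

Next come two \L ojasiewicz inequalities for the gap. They remain valid near points where
a group vanishes, so no lower bound on the nonzero groups of the iterates will be needed.
The proof adapts the curve selection argument of Kurdyka \cite{Kur}.

\begin{lemma}\label{lem:loj}
\begin{enumerate}
\item For every $\nu\in\R$ there are $c,h_0>0$ and $\theta\in[\frac12,1)$ such that
$\Delta(x)\ge c|\E(x)-\nu|^{2\theta}$ whenever $|\E(x)-\nu|<h_0$. The set $\V$ is finite.
\item For every compact $\Omega$ there are $C_0>0$ and $\gamma_0\in(0,1]$ such that
\[
\dist(x,\Sigma)+\dist(\E(x),\V)\le C_0\Delta(x)^{\gamma_0}\qquad(x\in\Omega).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The range of $\E$ is a closed half-line. Fix a sign for which the compact sets
$\{\E=\nu\pm h\}$ are nonempty for small $h>0$. By (A2), choose definably a minimizer
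$x(h)$ of $\Delta$ on each of them. For small $h$ this curve is $C^1$ and has a constant
support $S$, and it has a limit $\bar x$ as $h\to0$. Write $t_i(h)=t_i(x(h))$.

Applying (A2) to the entries of $x(h)-\bar x$ gives $hx'(h)\to0$. For $i\in S$ we have
$t_i\sim c_ih^{\lambda_i}$ and $ht_i'/t_i\to\lambda_i$, where either $\lambda_i=0$ or
$t_i\to0$. So the definable function
\[
\norm{hx'(h)}+\sum_{i\in S}t_i(h)^{q/2}\,|ht_i'(h)/t_i(h)|
\]
tends to zero, and is therefore $O(h^a)$ for some $a\in(0,\frac12]$. Moreover, the values
of $t_i$ on $[h/2,3h/2]$ are comparable, uniformly in small $h$.

Let $\tilde h=(1\mp\tau)h$ with $0<\tau\le\frac12$. The mean value theorem and
\eqref{eq:major} give, with $C\ge1$,
\[
\Delta(x(h))\ge\E(x(h))-\E_{x(h)}(x(\tilde h))\ge\tau h-C\tau^2h^{2a}.
\]
The choice $\tau=h^{1-2a}/(2C)$ proves the inequality with $\theta=1-a$. It follows that
the compact set $\V$ has no accumulation point.

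(ii) The function
$\mu(h)=\min(\{1\}\cup\{\Delta(x):x\in\Omega,\ \dist(x,\Sigma)\ge h\})$ is definable and
nondecreasing. It is positive for $h>0$ by Lemma~\ref{lem:gap}. By (A2),
$\mu(h)\ge ch^\lambda$ on any fixed bounded interval, for some $\lambda\ge1$. This bounds
$\dist(x,\Sigma)$, and H\"older continuity bounds the other term.
\end{proof}

\section{Motivation and the algorithm}\label{sec:algo}

Errors that are not summable can carry the iterates along a curve of stationary points. We
therefore examine when such a curve can exist.

\subsection{Derivations and power functions}

Let $\M$ be the field of quotients of real analytic functions on an open interval. Let $\D$
be the $\M$-vector space of all derivations of $\M$ over $\R$. These are the $\R$-linear
maps $D:\M\to\M$ with $D(fg)=fDg+gDf$; they need not be continuous. The ordinary derivative
is denoted by $D_0$. The rule $D(f^\kappa)=\kappa f^{\kappa-1}Df$ holds for $D_0$, but can
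fail for other derivations when $\kappa$ is irrational.

For a subspace $U\subseteq\R^n$, let $U_\M\subseteq\M^n$ be its $\M$-span. A
\emph{logarithmic form} is a map $D\mapsto\sum_jc_jDf_j/f_j$ with finitely many $c_j\in\R$
and nonzero $f_j\in\M$. The first lemma is essentially due to Ax \cite{Ax}; see also
\cite{Ros}.

\begin{lemma}\label{lem:ax}
\begin{enumerate}
\item If logarithmic forms $\omega_1,\dots,\omega_n$ vanish at $D_0$, then
$\{(\omega_j(D))_j:D\in\D\}=W_\M$ for a subspace $W\subseteq\R^n$.
\item If $\sum_jc_jDf_j/f_j=0$ for all $D\in\D$, then $\sum_j\ell(c_j)Df_j/f_j=0$ for all
$D\in\D$ and all $\Q$-linear maps $\ell:\R\to\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The commutator $[D_0,D]$ is a derivation, and $D_0(Df/f)-D(D_0f/f)=[D_0,D]f/f$. Hence
$D_0(\omega_j(D))=\omega_j([D_0,D])$, so the subspace in question is stable under $D_0$.
Take its basis in reduced row echelon form. The derivative of a basis vector belongs to the
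subspace and vanishes in all pivot positions. It is therefore zero, and the basis is real.

(ii) Write $c_j=\sum_kn_{jk}b_k$ with integers $n_{jk}$ and $\Q$-independent reals $b_k$.
Put $g_k=\prod_jf_j^{n_{jk}}$. Then $\sum_kb_kDg_k/g_k=0$ for all $D$, so $Dg_k=0$ by (A3).
Thus $\sum_j\ell(c_j)Df_j/f_j=\sum_k\ell(b_k)Dg_k/g_k=0$.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\K$ be a subfield of $\R$ with $q\notin\K$. Let $t_1,\dots,t_m$ and
$\xi_1,\dots,\xi_n$ be positive analytic functions, let $u_i=t_i^q$, and let
$\kappa_1,\dots,\kappa_n\in\K$. Put
\[
\D'=\{D\in\D:\ D(\xi_j^{\kappa_j})=\kappa_j\xi_j^{\kappa_j-1}D\xi_j\text{ for all }j\}.
\]
If
\begin{equation}\label{eq:contact}
\sum_{i=1}^m u_i\Big(\frac{Du_i}{u_i}-q\frac{Dt_i}{t_i}\Big)=0\qquad\text{for all }D\in\D',
\end{equation}
then every $t_i$ is constant.
\end{lemma}

\begin{proof}
Put $a(D)=(Dt_i/t_i)_i$, $b(D)=(Du_i/u_i)_i$ and
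$\omega_j(D)=D(\xi_j^{\kappa_j})/\xi_j^{\kappa_j}-\kappa_jD\xi_j/\xi_j$. Thus $\D'$ is the
common kernel of the $\omega_j$, and $D_0\in\D'$. Define
\[
T=\{(a(D),b(D)):D\in\D'\}\subseteq\M^{2m},\qquad
R=\{(c,d)\in\R^{2m}:c\cdot a+d\cdot b=0\text{ on }T\},
\]
and three subspaces of $\R^m$:
\begin{gather*}
U=\{d:(-qd,d)\in R\},\qquad U^0=\{d:(d,0)\in R,\ (0,d)\in R\}\subseteq U,\\
U^1=\{c:(c,d)\in R\text{ for some }d\}.
\end{gather*}
We assume that some $t_i$ is not constant and obtain two incompatible bounds on
$\dim_\M T$.

\emph{Step 1: $R$ is spanned by vectors in $\K^{2m}$.}
Let $(c,d)\in R$ and $\omega_0=c\cdot a+d\cdot b$. This form vanishes on $\D'$. So
Lemma~\ref{lem:ax}(i) applies to $\omega_0,\dots,\omega_n$, and the resulting space $W$
does not contain $(1,0,\dots,0)$. Hence $\omega_0+\sum_jh_j\omega_j=0$ on $\D$ for some
real $h_j$.

Let $\ell:\R\to\K$ be $\K$-linear. Since $\ell(\kappa_jh_j)=\kappa_j\ell(h_j)$,
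Lemma~\ref{lem:ax}(ii) gives
\[
\ell(c)\cdot a+\ell(d)\cdot b+\sum_j\ell(h_j)\omega_j=0,
\]
where $\ell$ acts entrywise. So $(\ell(c),\ell(d))\in R\cap\K^{2m}$. Taking for $\ell$ the
coordinate functionals of a $\K$-basis of $\R$, we see that $(c,d)$ is a real combination
of such vectors.

\emph{Step 2: conjugating $q$.}
If $q$ is algebraic over $\K$, let $q'\in\mathbb C$ be another root of its minimal
polynomial. Otherwise let $q'=q+1$. In both cases $q'\notin\{0,q\}$, and a polynomial over
$\K$ vanishes at $q$ if and only if it vanishes at $q'$.

Let a subscript $\mathbb C$ denote complexification. By Step~1, the space
$C_\lambda=\{d\in\mathbb C^m:(-\lambda d,d)\in R_{\mathbb C}\}$ is the kernel of a matrix
whose entries are polynomials in $\lambda$ over $\K$. Comparing minors gives
$\dim C_{q'}=\dim C_q=\dim U$. Moreover $C_q\cap C_{q'}=U^0_{\mathbb C}$ and
$C_q+C_{q'}\subseteq U^1_{\mathbb C}$. Therefore
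\begin{equation}\label{eq:dims}
\dim U^0+\dim U^1\ge2\dim U .
\end{equation}

\emph{Step 3: the lower bound.}
Apply Lemma~\ref{lem:ax}(i) to the forms $b_i-qa_i$ and $\omega_j$ together. Intersect the
resulting space with the subspace on which the last $n$ coordinates vanish. Both are
spanned by real vectors, so $\{b-qa:(a,b)\in T\}$ is too. The real vectors orthogonal to
this last space are exactly those of $U$. Hence
\begin{equation}\label{eq:image}
\{b-qa:(a,b)\in T\}=(U^\perp)_\M .
\end{equation}
The nonzero vector $(a(D_0),b(D_0))\in T$ satisfies $b-qa=0$. Thus
$\dim_\M T\ge m-\dim U+1$.

\emph{Step 4: the upper bound.}
By \eqref{eq:contact} and \eqref{eq:image}, $w\cdot u=0$ for every $w\in U^\perp$. As $w$
is real, also $w\cdot Du=0$ for every $D$. So the $\M$-linear map
$\pi(a,b)=(u_ib_i)_i$, which sends $(a(D),b(D))$ to $Du$, maps $T$ into $U_\M$.

Suppose that $(a,b)\in T$ and $\pi(a,b)\in U^0_\M$. Since $b$ is orthogonal to $U^0$, we
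get $\sum_iu_ib_i^2=0$. The $u_i$ are positive and the $b_i$ are real valued, so $b=0$.
Thus $\pi(T)\cap U^0_\M=\{0\}$, and $\dim_\M\pi(T)\le\dim U-\dim U^0$.

The kernel of $\pi$ in $T$ consists of vectors $(a,0)$ with $a$ orthogonal to $U^1$. With
\eqref{eq:dims} we obtain
\[
\dim_\M T\le(\dim U-\dim U^0)+(m-\dim U^1)\le m-\dim U,
\]
which contradicts Step~3.
\end{proof}

\subsection{A motivating proposition}

\begin{proposition}\label{prop:finite}
Let $q\notin\Q(p,r)$. For all $A,y,\alpha$ and all groups, the set $t(\Sigma)$ is finite.
The connected components of $\Sigma$ are the fibers of $t|_\Sigma$, and they are convex. If
$1<p<\infty$, or if all groups are singletons, then $\Sigma$ is finite.
\end{proposition}

\begin{proof}
By (A1), $\Sigma$ is a finite union of connected analytic manifolds. For the first claim it
is enough to show that $t$ is constant along every analytic arc $s\mapsto x(s)\in\Sigma$.

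Let $\rho=Ax-y$, and consider the affine functions $x_j$, $x_j\pm x_k$, $\rho_j$ and
$\rho_j\pm\rho_k$. On the arc, each either vanishes identically or has isolated zeros.
Since $t$ is continuous, we may work on an interval that avoids these isolated zeros. Let
$X$ be the affine subspace defined by the functions that vanish identically. Near the arc
in $X$, all the listed functions have constant sign. So the support $S$ is constant there,
and
\begin{equation}\label{eq:smooth}
t_i^{\bar p}=\sum_{j\in I_i}\xi_j^{\bar p}\quad(i\in S),\qquad
F=\frac1{\bar r\alpha}\sum_{j\in I_0}\xi_j^{\bar r},
\end{equation}
with affine functions $\xi_j$ that are positive on the arc. Here $\bar p=p$ if $p$ is
finite and $\bar p=1$ otherwise, and $\bar r$ is defined likewise. In particular, $\E|_X$
is smooth near the arc. Its derivative vanishes on the arc by Lemma~\ref{lem:gap}.

Regard all these quantities as analytic functions of $s$. Let $\D'$ consist of the
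derivations that obey the power rule for every power occurring in \eqref{eq:smooth}. Let
$D\in\D'$. Applying $D$ to the equations of $X$ shows that $(Dx)(s)$ is parallel to $X$
wherever it is defined. Applying $D$ to \eqref{eq:smooth} shows that $(Dt_i)(s)$ and
$(DF)(s)$ are the directional derivatives of $t_i$ and $F$ at $x(s)$ along $(Dx)(s)$.
Stationarity now gives
\[
DF+\sum_{i\in S}q\,t_i^{q-1}Dt_i=0\qquad(D\in\D').
\]
For $D=D_0$ this says that $F+\sum_it_i^q$ is a real constant. Consequently
$DF=-\sum_iD(t_i^q)$ for every $D$, and the last display becomes \eqref{eq:contact}.
Lemma~\ref{lem:rigid} with $\K=\Q(p,r)$ shows that $t$ is constant on the arc.

Next let $z\in\Sigma$ and $G=F+\sum_{i\in S(z)}q\,t_i(z)^{q-1}t_i$. A proximal term has
zero derivative at its center. So, by Lemma~\ref{lem:gap}, a point $x$ with $t(x)=t(z)$ is
stationary if and only if it minimizes $G$ on $X_{S(z)}$. It follows that the fiber through
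$z$ equals
\[
\{x:\ t_i(x)\le t_i(z)\text{ for all }i,\quad F(x)\le F(z)\},
\]
because minimality of $G(z)$ forces equality in all these inequalities. The fibers are thus
finitely many disjoint compact convex sets. In the last two cases of the statement, the
spheres of the group norms contain no segment, so each fiber is a point.
\end{proof}

\begin{remark}
Fix $p,r,M,N$ and the groups. Consider the set of $q$ for which $t(\Sigma)$ is infinite for
some $(A,y,\alpha)$. It is definable in $\R_{\rm an,exp}$, because a definable set is
infinite exactly when one of its coordinate projections contains an interval. It is
countable by Proposition~\ref{prop:finite}, hence finite. Below, the hypothesis
$q\notin\Q(p,r)$ is used only through the finiteness of $t(\Sigma)$. For a given problem
size, the results therefore hold for \emph{all but finitely many} $q$, rational values
included.
\end{remark}

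\subsection{Algorithm}

We keep the subproblems of \cite{XFW} and change only the inner stopping rule.

\begin{mdframed}[frametitle={InISSAPL with absolute errors},frametitlerule=true]
\noindent\textbf{Initialization:} Choose $x^{(0)}\in\R^N$, $\beta>0$, $\varrho\in[0,1)$ and
tolerances $e_l\ge0$.

\noindent\textbf{Iteration:} For $l=0,1,\dots$, find any $x^{(l+1)}\in X_{S(x^{(l)})}$ with
\begin{equation}\label{eq:test}
\E_{x^{(l)}}(x^{(l+1)})-\min\E_{x^{(l)}}\le\varrho\,\Delta(x^{(l)})+e_l .
\end{equation}
\end{mdframed}

A duality gap of at most $e_l$ certifies \eqref{eq:test}. So does a subgradient of norm at
most $\sqrt{2\beta e_l}$. The relative term is of the kind used in \cite{MRV}.

\begin{remark}
Condition \eqref{eq:old} implies \eqref{eq:test} with $e_l=0$. Indeed, let $\Gamma$ be the
left side of \eqref{eq:test} and $d=\norm{x^{(l+1)}-x^{(l)}}$. Strong convexity and
\eqref{eq:old} give
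\[
\Gamma\le\beta\varepsilon^2d^2/8,\qquad
\Delta(x^{(l)})-\Gamma\ge\beta(1-\varepsilon)d^2/2 .
\]
So one can take $\varrho=\varepsilon^2/(2-\varepsilon)^2$. The initial step with $\beta=0$
in \cite{XFW} only changes the starting point.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

Write $v_l=\E(x^{(l)})$. By \eqref{eq:major} and \eqref{eq:test},
\begin{equation}\label{eq:H}
v_{l+1}+\eta\big(\Delta(x^{(l)})+\norm{x^{(l+1)}-x^{(l)}}^2\big)\le v_l+e_l
\end{equation}
with $\eta=\min\{1-\varrho,\beta/2\}$. The values need not decrease. The next two lemmas
hold for all exponents and for any sequence satisfying \eqref{eq:H} with some $\eta>0$. The
first is a stability estimate in the spirit of \cite{Ben,BLMP}.

\begin{lemma}\label{lem:stable}
Let $H>F(0)/q$. There are $\bar e,C,\gamma>0$, depending only on the problem, $\beta$,
$\eta$ and $H$, with the following property. If $v_0\le H$ and $\sup_le_l\le\bar e$, then
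$v_l\le H+1$ for all $l$, and some connected component $\Sigma_*$ of $\Sigma$ satisfies
\[
\dist(x^{(l)},\Sigma_*)\le C\Big(\frac1l+\sup_{j\ge l/2}e_j\Big)^\gamma
\qquad\text{for all large }l .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gap}, we can take $\bar e\le1$ so small that $\eta\Delta\ge\bar e$ on
$\{H\le\E\le H+1\}$. Induction then keeps the sequence in $\Omega=\{\E\le H+1\}$.

Take $C_0,\gamma_0$ from Lemma~\ref{lem:loj}(ii) and put
$h(e)=C_0(2e/\eta)^{\gamma_0}$. If $e_j\le e$, then \eqref{eq:H} gives
\begin{equation}\label{eq:drift}
v_{j+1}\le v_j+e,\qquad\text{and}\qquad
v_{j+1}\le v_j-e\ \text{ if }\dist(v_j,\V)>h(e).
\end{equation}
Decrease $\bar e$ so that distinct elements of $\V$ differ by more than
$2h(2\bar e)+2\bar e$. If $e_j\le e\le2\bar e$ and $\nu\in\V$, then each of the
inequalities
\begin{equation}\label{eq:inherit}
v_j\le\nu+h(e)+e,\qquad\qquad v_j<\nu-h(e)
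\end{equation}
passes from $j$ to $j+1$. Indeed, the value can increase only if $v_j$ is within $h(e)$ of
some $\nu'\in\V$, and then $v_{j+1}\le\nu'+h(e)+e$. Here $\nu'\le\nu$ in the first case and
$\nu'<\nu$ in the second.

Since $v_j\ge0$, \eqref{eq:drift} shows that some $\nu\in\V$ is within $h(\bar e)$ of
infinitely many $v_j$. By \eqref{eq:inherit},
\begin{equation}\label{eq:band}
v_j\ge\nu-h(\bar e)\ \text{ for all }j,\qquad
v_j\le\nu+h(\bar e)+\bar e\ \text{ for all large }j .
\end{equation}
So, for large $j$, all other elements of $\V$ are farther than $h(2\bar e)$ from $v_j$.

Now let $l$ be large and put $e=\sup_{j\ge l/2}e_j+2(H+1)/l\le2\bar e$. For $j\ge l/2$, the
value drops by at least $e$ unless $|v_j-\nu|\le h(e)$. Since $0\le v_j\le H+1$, the latter
inequality holds for some $j\in[l/2,l]$, and also for arbitrarily large $j$. By
\eqref{eq:inherit},
\[
\nu-h(e)\le v_j\le\nu+h(e)+e\qquad(j\ge l).
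\]
Then \eqref{eq:H} gives
$\eta(\Delta(x^{(l)})+\norm{x^{(l+1)}-x^{(l)}}^2)\le2h(e)+2e$. By
Lemma~\ref{lem:loj}(ii),
\[
\dist(x^{(l)},\Sigma)+\norm{x^{(l+1)}-x^{(l)}}\le C_1e^\gamma ,
\]
where $C_1,\gamma>0$ do not depend on $\bar e$.

By (A1), the compact set $\Sigma$ has finitely many components. Choose $\bar e$ so that
$2C_1(2\bar e)^\gamma$ is smaller than the distance between any two of them. Then the
component nearest to $x^{(l)}$ is eventually constant.
\end{proof}

The second lemma refines the finite length argument of \cite{ABS}. The indices at which the
errors dominate are counted separately, in dyadic blocks.

\begin{lemma}\label{lem:length}
If $e_l$ is nonincreasing and $\sum_l\sqrt{e_l}<\infty$, then
$\sum_l\norm{x^{(l+1)}-x^{(l)}}<\infty$ and $\Delta(x^{(l)})\to0$.
\end{lemma}

\begin{proof}
Let $E_l=\sum_{j\ge l}e_j<\infty$. By \eqref{eq:H}, $v_l+E_l$ decreases to a limit $\nu$,
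and $v_l\to\nu$. Put $a_l=v_l+E_l-\nu\ge0$ and $\delta_l=(a_l-a_{l+1})^{1/2}$. Then
\[
\delta_l^2\ge\eta\big(\Delta(x^{(l)})+\norm{x^{(l+1)}-x^{(l)}}^2\big),
\]
so it suffices to show that $\sum_l\delta_l<\infty$.

If $a_l>2E_l$, then $v_l-\nu>a_l/2$. For large $l$, Lemma~\ref{lem:loj}(i) gives
$\delta_l\ge ca_l^\theta$. Hence
\[
\delta_l\le C(a_l-a_{l+1})a_l^{-\theta}\le C\int_{a_{l+1}}^{a_l}s^{-\theta}\,ds,
\]
and these terms have a finite sum.

Consider the indices $l\in[2^k,2^{k+1})$ with $a_l\le2E_l$. Telescoping from the first of
them shows that their $\delta_l^2$ add up to at most $2E_{2^k}$. So their $\delta_l$ add up
to at most $(2^{k+1}E_{2^k})^{1/2}$. Finally, by monotonicity and Cauchy condensation,
\[
\sum_k(2^kE_{2^k})^{1/2}\le\sum_k\sum_{j\ge k}2^{(k+j)/2}\sqrt{e_{2^j}}
\le4\sum_j2^j\sqrt{e_{2^j}}<\infty.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
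Let $p,r\in[1,\infty]$ and $q\in(0,1)$. Let the data and the groups be arbitrary, and let
$\{x^{(l)}\}$ satisfy \eqref{eq:test}.
\begin{enumerate}
\item Suppose that $q\notin\Q(p,r)$, $e_l\to0$ and $\norm{x^{(l)}}\not\to\infty$. Then the
sequence is bounded, its group norms converge, and all its cluster points are stationary.
If moreover $1<p<\infty$ or all groups are singletons, then it converges to a stationary
point $x^*$, and for some $C,\gamma>0$
\begin{equation}\label{eq:rate}
\norm{x^{(l)}-x^*}\le C\Big(\frac1l+\sup_{j\ge l/2}e_j\Big)^\gamma
\qquad\text{for all large }l .
\end{equation}
\item There is $\bar e>0$, depending on the problem, $\beta$, $\varrho$ and $x^{(0)}$, such
that the sequence is bounded whenever $\sup_le_l\le\bar e$. If also $q\notin\Q(p,r)$, and
$1<p<\infty$ or all groups are singletons, then \eqref{eq:rate} holds for one stationary
point $x^*$, whether or not $e_l\to0$. Here $C,\gamma$ do not depend on the tolerances.
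\item For arbitrary exponents, suppose that $e_l$ is nonincreasing and
$\sum_l\sqrt{e_l}<\infty$. Then the sequence has finite length and converges to a
stationary point.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) follows from Lemma~\ref{lem:stable} with $H>\max\{v_0,F(0)/q\}$ and
Proposition~\ref{prop:finite}.

For (i), choose $H>F(0)/q$ with $v_l\le H$ for infinitely many $l$. Apply
Lemma~\ref{lem:stable} from such an index, taken so late that all remaining errors are at
most $\bar e$. The sequence is bounded and approaches one component of $\Sigma$ at the
stated rate. By Proposition~\ref{prop:finite}, $t$ is constant on this component, which is
a point in the cases indicated.

Part (iii) follows from Lemmas~\ref{lem:length} and~\ref{lem:gap}.
\end{proof}

\begin{remark}
Escape to infinity has to be excluded in (i). For $N=g=1$ and $A=0$, the sequence
$x^{(l)}=\sqrt{l+1}$ satisfies \eqref{eq:test} with $e_l\to0$.
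\end{remark}

Because the errors may decay so slowly, they can be used to improve the limit. Given
$x^{(l)}$, let $\tilde x^{(l+1)}$ be a measurably chosen point satisfying \eqref{eq:test}
with $e_l=0$. Then set
\begin{equation}\label{eq:noise}
x^{(l+1)}=\begin{cases}
\tilde x^{(l+1)}+\sigma_k\zeta_k,&l+1=k^2,\ k\in\mathbb N,\\
\tilde x^{(l+1)},&\text{otherwise},
\end{cases}
\qquad\sigma_k=\frac{\sigma}{\log(k+1)},
\end{equation}
where $\zeta_k$ is uniform in the unit ball of $\R^N$ and independent of the past. No
acceptance test is applied to the perturbation.

\begin{theorem}\label{thm:min}
Let $q\notin\Q(p,r)$, and let $1<p<\infty$ or all groups be singletons. For all data, every
$x^{(0)}$ and every sufficiently small $\sigma>0$, the sequence \eqref{eq:noise} converges
almost surely to a strict local minimizer $x^*$ of $\E$ with $\E(x^*)\le\E(x^{(0)})$.
\end{theorem}

\begin{proof}
Fix $H>\max\{v_0,F(0)/q\}$. As long as $v_l\le H+1$, H\"older continuity shows that
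\eqref{eq:H} holds with $\eta/2$ in place of $\eta$. The error is $C\sigma_k^q$ at a
perturbed step and zero at the others. For small $\sigma$, the induction at the start of
the proof of Lemma~\ref{lem:stable} applies, and so does the lemma itself. Since $\Sigma$
is finite, every realization converges to a point of $\Sigma$, whose value is the number
$\nu$ in \eqref{eq:band}. Thus $\nu\le v_0+h(\bar e)$. As $\V$ is finite, this gives
$\nu\le v_0$ once $\bar e$ and $\sigma$ are small enough.

Fix $x^*\in\Sigma$ that is not a local minimizer, and consider the event $x^{(l)}\to x^*$.
The values do not increase between two perturbations. Summing the descent inequalities,
we find an index $l\in[k^2,(k+1)^2)$ with $\Delta(x^{(l)})\le C/k$. For large $k$,
Lemma~\ref{lem:loj}(ii) gives $|v_l-\E(x^*)|\le Ck^{-\gamma_0}$ at this index. Using the
blocks before and after the $k$th perturbation, we obtain on this event
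\begin{equation}\label{eq:smallkick}
\E(\tilde x^{(k^2)})-\E(x^{(k^2)})\le Ck^{-\gamma_0}\qquad\text{for all large }k .
\end{equation}

Since $\Sigma$ is finite, some closed ball $B$ about $x^*$ contains no local minimizer. By
compactness, the definable function
\[
\mu(s)=\min_{z\in B}\Big(\E(z)-\min_{\norm{w-z}\le s/2}\E(w)\Big)
\]
is positive for $s>0$. By (A2), $\mu(s)\ge s^\lambda$ for small $s$ and some $\lambda\ge1$.
By H\"older continuity, the ball of radius $s$ about any $z\in B$ then contains a ball of
radius $cs^{\lambda/q}$ on which $\E\le\E(z)-s^\lambda/2$.

So, if $\tilde x^{(k^2)}\in B$ and $k$ is large, the $k$th perturbation lowers $\E$ by at
least $\sigma_k^\lambda/2$ with conditional probability at least
$c\sigma_k^{N(\lambda/q-1)}$. These probabilities are not summable. By (A4), such a
decrease occurs infinitely often, almost surely on the event $x^{(l)}\to x^*$. This is
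incompatible with \eqref{eq:smallkick}, so the event has probability zero.

There are finitely many such $x^*$, so the limit is almost surely a local minimizer. It is
strict, since nearby points with the same value would also be local minimizers and hence
stationary.
\end{proof}

\section{Examples}\label{sec:ex}

The restrictions on $q$ and $p$ in Theorem~\ref{thm:main}(i) cannot be dropped, and the
summability condition in Theorem~\ref{thm:main}(iii) is exact.

\begin{theorem}\label{thm:sharp}
Consider either of the following cases:
\begin{enumerate}
\item $q$ is rational, $r$ is an even integer exceeding a bound that depends on $q$, and
$p$ is arbitrary;
\item $p\in\{1,\infty\}$, and $q,r$ are arbitrary.
\end{enumerate}
Then there is an instance of \eqref{eq:model}, with singleton groups in case (i), that has
the following property. For every $\beta>0$ and all tolerances $e_l\to0$ with
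$\sum_l\sqrt{e_l}=\infty$, some bounded sequence satisfies \eqref{eq:test} with $\varrho=0$
and does not converge.
\end{theorem}

\begin{proof}
It suffices to find a nontrivial compact smooth arc in $\Sigma$ on which $\E$ and the
support are constant. For $x,z$ on this arc, Lemma~\ref{lem:gap} and \eqref{eq:major} give
$\E_z(x)-\min\E_z\le C\norm{x-z}^2$. We can therefore travel back and forth along the arc
with steps of arc length $\sqrt{e_l/C}$. Every point of the arc is then a cluster point.

In case (ii), take one group in $\R^2$, $y=1$, and $\alpha$ so small that $F(0)>1$. Let
$A=(1,1)$ if $p=1$, and $A=(1,0)$ if $p=\infty$. Since $\E(1,0)=1$, a global minimizer $z$
has $\tau=Az>0$. The whole segment $\{x\ge0:x_1+x_2=\tau\}$, respectively
$\{x:x_1=\tau,\ |x_2|\le\tau\}$, consists of global minimizers.

In case (i), write $q=a/b$ with integers $0<a<b$.

\emph{Step 1: a polynomial that cancels the regularizer on a surface.}
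Consider the curve
\[
x_j=(s+j)^b,\qquad x_j'=(s+j)^{-b}\qquad(j=0,\dots,b;\ s>0).
\]
Let $Z\subset(0,\infty)^N$, $N=4(b+1)$, be the product of two copies of it. The polynomials
$(s+j)^b$ span all polynomials of degree at most $b$. So $s=\ell(x)$ on the curve for a
linear function $\ell$, and $(s+j)^{-1}=x_j'(\ell(x)+j)^{b-1}$ there. Hence, for each of
the $N$ coordinates $x_i$, there are polynomials $P_i,R_i$ that equal $x_i^{1/b}$ and
$x_i^{-1/b}$ on $Z$. Put
\[
T_i=(1-q)P_i^a+q\big[R_i(2-P_iR_i)\big]^{b-a}x_i .
\]
Near $Z$ we have
\[
P_i^{-1}-R_i(2-P_iR_i)=P_i^{-1}(1-P_iR_i)^2,\qquad
(1-q)P_i^a+qP_i^{a-b}x_i-x_i^q=P_i^a\,\psi(x_i/P_i^b).
\]
So $T_i-x_i^q$ vanishes on $Z$ together with its gradient.

Let $G$ be the sum of the squares of the polynomials $x_j-(\ell(x)+j)^b$ and $x_jx_j'-1$,
taken over both copies. Fix $\bar x\in Z$. The Hessian of $G$ at $\bar x$ is positive
semidefinite, and its kernel is the tangent plane of $Z$. On that plane, the Hessian of
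$-\sum_iT_i$ agrees with that of $-\sum_ix_i^q$, which is positive definite. So for large
$K$ the polynomial $F_0=KG-\sum_iT_i$ has a positive definite Hessian at $\bar x$. Moreover
$\nabla(F_0+\sum_ix_i^q)=0$ on $Z$.

\emph{Step 2: turning the polynomial into an $\ell_r$ fidelity term.}
Let $r\ge\deg F_0$ be even. For $\delta>0$ put $w=(x-\bar x)/\delta$ and expand
\[
F_0=F_0(\bar x)+\delta L(w)+\delta^2Q(w)+O(\delta^3),
\]
where $L$ is linear and $Q$ is a positive definite quadratic form. Here and below, $O(\cdot)$
bounds the coefficients of a polynomial in $w$ of degree at most $r$. Let
$\chi(\tau)=c_r(1+\tau)^{r/2}$, with $c_r>0$ chosen so that $\chi'(1)=1$. Define
\[
F_\delta=F_0+\delta^2\big[\chi(Q(w))-Q(w)\big].
\]
Then $\nabla F_\delta=\nabla F_0$ where $Q(w)=1$, and
\begin{equation}\label{eq:powers}
F_\delta=\text{const}+\delta^{-1}\big(1+\delta^2L(w)/r\big)^r
+\delta^2\big[\chi(Q(w))+O(\delta)\big].
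\end{equation}

We use a fact that goes back to Hilbert (see \cite{Rez}): $(1+Q)^{r/2}$ is an interior
point of the cone of finite sums of $r$th powers of affine functions. To see this, change
variables so that $Q(w)=\norm w^2$. Then $(1+Q)^{r/2}$ is a positive multiple of the
average of $(\lambda_0+\lambda\cdot w)^r$ over the unit sphere of $\R^{N+1}$. These powers
span the polynomials of degree at most $r$. So every nonzero linear functional that is
nonnegative on the cone is positive at $(1+Q)^{r/2}$, and the fact follows by separation.

By \eqref{eq:powers}, for small $\delta$ there are $A,y$ with
$F_\delta=\text{const}+\frac1r\norm{Ax-y}_r^r$. Take $\alpha=1$ and singleton groups. Then
$\nabla\E=0$ on $Z\cap\{Q(x-\bar x)=\delta^2\}$. For small $\delta$, this set contains a
smooth closed curve, by the Morse lemma on the surface $Z$. Any subarc has the required
properties.
\end{proof}

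\section{Conclusions}\label{sec:concl}

The relative error condition of \cite{XFW} is not needed for global convergence. For
$1<p<\infty$ and $q\notin\Q(p,r)$, bounded runs converge under arbitrary vanishing errors,
and random errors lead to strict local minimizers. For the remaining exponents,
nonincreasing errors with $\sum_l\sqrt{e_l}<\infty$ suffice, and this cannot be improved in
general.

The constants $\bar e,C,\gamma$ are not explicit, and we give no bound on the time needed
to leave a saddle. We also do not identify the finitely many exceptional $q$ for a given
problem size. In particular, for the common choice $p=r=2$, $q=\frac12$, we prove
convergence of the whole sequence only under the hypothesis of
Theorem~\ref{thm:main}(iii).

\section{Appendix}

The regular subdifferential $\widehat\partial\E(z)$ consists of the vectors $v$ with
$\E(x)\ge\E(z)+v\cdot(x-z)+o(\norm{x-z})$. The limiting subdifferential $\partial\E(z)$
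consists of the limits of sequences $v^k\in\widehat\partial\E(z^k)$ with $z^k\to z$.

Unless stated otherwise, \emph{definable} means first-order definable, with parameters, in
$\R_{\rm an}^{\R}$, the real field with restricted analytic functions and all real powers.
Adding the exponential function gives $\R_{\rm an,exp}$. The objects $\E$, $\Delta$ and
$\Sigma$ are definable, and they are definable in $\R_{\rm an,exp}$ jointly with $q$ and
the data. We use the following results.

\begin{description}
\item[(A1)] \cite{DM94} Every set definable in $\R_{\rm an,exp}$ is a finite union of
connected real analytic submanifolds. In particular, such a subset of $\R$ is a finite
union of points and intervals.
\item[(A2)] \cite{Mil,DM96} A definable family of nonempty sets has a definable selection.
A definable function $f:(0,a)\to\R$ either vanishes near $0$, or is $C^1$ near $0$ with
$f(h)\sim ch^\lambda$ for some $c\ne0$ and $\lambda\in\R$. In the latter case
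$hf'(h)/f(h)\to\lambda$: the limit exists by the monotonicity theorem, and l'H\^opital's
rule identifies it.
\item[(A3)] \cite[Proposition 4]{Ros}, after \cite{Ax}. Let $k\subseteq K$ be fields of
characteristic zero. Let $b_1,\dots,b_n\in k$ be linearly independent over $\Q$, and let
$g_1,\dots,g_n\in K$ be nonzero. If $\sum_jb_jDg_j/g_j=0$ for every derivation $D$ of $K$
over $k$, then each $g_j$ is algebraic over $k$. Hence $Dg_j=0$ for all such $D$.
\item[(A4)] (L\'evy; see \cite{Wil}) If events $B_k$ are adapted to a filtration
$(\mathcal F_k)$, then infinitely many $B_k$ occur almost surely on the event
$\sum_k\mathbb P(B_k\mid\mathcal F_{k-1})=\infty$.
\end{description}

\end{document}
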